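# Policy Selection and a Sharp Convergence Threshold for Softmax Off-Policy Actor Critic with KL Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask which policy the tabular off-policy actor critic algorithm of Zhang et al. (2022) learns when the optimal policy is not unique. The algorithm ignores the state distribution mismatch and applies a decaying KL regularizer to the actor alone, so its update is not a gradient. We show that it still has exactly one possible limit. This limit solves a harmonic Bellman equation, does not depend on the behavior policy, and in general differs from the maximum entropy optimal policy. It is locally attracting in every MDP if and only if the discount factor satisfies $\gamma\le 1/\sqrt2$. For every larger $\gamma$ there is an MDP on which, almost surely and from every initialization, the values converge to the optimal values while the policy does not converge. We also determine the threshold for ties among $k$ actions. Ties between two actions already cause non-convergence at $\gamma=0.98$.

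## 1. Introduction

Most guarantees for policy gradient and actor critic methods concern the value of the learned policy (Agarwal et al., 2021; Hamza and Chen, 2026). When several policies are optimal, such guarantees leave open whether the policy converges and which policy is selected. The known answers come mainly from mirror descent. Policy mirror descent converges to a single optimal policy (Li and Wei, 2026), and with a vanishing regularizer it selects the one that is uniform over optimal actions (Li et al., 2023). Both results hold for every discount factor.

Practical actors are built differently. They update whichever state the behavior policy visits, and they often add an exploration bonus that the critic never sees. Zhang et al. (2022) study an algorithm with both features, using a KL divergence from the uniform policy as the bonus. One purpose of this bonus is to remove the assumption of Laroche and Tachet des Combes (2021) that the optimal policy is unique. What the algorithm then does with the many optimal policies does not seem to have been asked.

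In this work, we answer this question for the unmodified algorithm, with a learned critic and a single trajectory. We identify the only possible limit, which favors optimal actions leading to states with many optimal actions. We then show that its stability has a sharp threshold at $\gamma=1/\sqrt2$. Above the threshold the policy can move forever, although the regularizer that drives the motion tends to zero.

The main ingredient is a normal form of the expected update (Section 3). It remains regular as the regularization vanishes, and its linearization reduces to one scalar per state. Section 4 transfers the conclusions to the stochastic algorithm. Along the way we give a new proof that the values converge, because a lemma in the original proof is incorrect.

## 2. Background

We consider an MDP with a finite state space $\mathcal S$, an action space $\mathcal A$ of size $n\ge2$, rewards $r(s,a)$, a transition kernel $P$, and a discount factor $\gamma\in[0,1)$. We write $(Pv)(s,a)\doteq\sum_{s'}P(s'|s,a)v(s')$. A policy $\pi$ has state transition matrix $P_\pi$, values $v_\pi,q_\pi$, and advantage $\mathrm{Adv}_\pi\doteq q_\pi-v_\pi$. The optimal values are $v_*,q_*$. The gaps are $\Delta(s,a)\doteq v_*(s)-q_*(s,a)$, and $\mathcal A_*(s)\doteq\{a:\Delta(s,a)=0\}$. Unless stated otherwise, $\|\cdot\|$ is the maximum norm.

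The target policy is $\pi_\theta(a|s)\propto e^{\theta(s,a)}$, and $\pi_t\doteq\pi_{\theta_t}$. We restate Algorithm 1 of Zhang et al. (2022), starting the clock at $t_0$.

**Algorithm 1.** For $t\ge t_0$, sample $A_t\sim\mu_{\theta_t}(\cdot|S_t)$ and $S_{t+1}\sim P(\cdot|S_t,A_t)$, and set
$$q_{t+1}(S_t,A_t)=q_t(S_t,A_t)+\alpha_t\Big[r(S_t,A_t)+\gamma\sum_a\pi_t(a|S_{t+1})q_t(S_{t+1},a)-q_t(S_t,A_t)\Big],$$
$$\theta_{t+1}=\theta_t+\beta_t\Big[\frac{\pi_t(A_t|S_t)}{\mu_{\theta_t}(A_t|S_t)}\,q_t(S_t,A_t)\nabla\log\pi_t(A_t|S_t)-\lambda_t\nabla\mathrm{KL}\big(\mathcal U_{\mathcal A}\,\|\,\pi_t(\cdot|S_t)\big)\Big].$$
The other entries of $q_t$ are unchanged. Here $\mu_\theta$ is the behavior policy and $\mathcal U_{\mathcal A}$ is the uniform distribution.

With an exact critic and states drawn from a distribution $d$, the bracket in the actor update has expectation $Dh_\lambda(\theta)$. Here $D$ multiplies the entry $(s,a)$ by $d(s)$, and
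$$h_\lambda(\theta)(s,a)\doteq\frac\lambda n-\pi_\theta(a|s)\big(\lambda-\mathrm{Adv}_{\pi_\theta}(s,a)\big).\tag{1}$$

## 3. The Expected Update under State Distribution Mismatch

### 3.1 Rest Points

Although $Dh_\lambda$ is not a gradient, its zeros are described by dynamic programming.

**Theorem 1** (Harmonic Bellman equation). *For every $\lambda\ge0$, the system*
$$\sum_a\frac1{n\Delta(s,a)/\lambda+u(s)-\gamma(Pu)(s,a)}=1\qquad(s\in\mathcal S)\tag{2}$$
*has a unique solution $u_\lambda$ with positive denominators. For $\lambda=0$, we read $\Delta/\lambda$ as $0$ on $\mathcal A_*(s)$ and $+\infty$ elsewhere. Let $\bar\pi_\lambda(a|s)$ be the summands in (2).*

*(i) For $\lambda>0$, $h_\lambda(\theta)=0$ if and only if $\pi_\theta=\bar\pi_\lambda$. Moreover, $v_{\bar\pi_\lambda}=v_*-\lambda\big(\frac1{1-\gamma}-\frac{u_\lambda}n\big)$.*

*(ii) Both $u_\lambda$ and $\bar\pi_\lambda$ are smooth in $\lambda\in[0,\infty)$.*

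Section A.1 contains the proof. The policy $\bar\pi_0$ is optimal, and it depends on the rewards only through the sets $\mathcal A_*(s)$.

As an example, suppose a state has two optimal actions, leading to states with $k_1$ and $k_2$ optimal actions, all of which are self-loops. These two states have $u_0=k_i/(1-\gamma)$. By (2), the second action receives probability
$$\frac2{2+\delta+\sqrt{\delta^2+4}},\qquad\delta\doteq\frac{\gamma(k_1-k_2)}{1-\gamma}.$$
For $\gamma=0.99$ and $k_1=k_2+1$, this is about $0.01$. The maximum entropy optimal policy would give $0.5$.

### 3.2 Stability

Let $\mathcal Z\doteq\{z\in\mathbb R^{\mathcal S\times\mathcal A}:\sum_az(s,a)=0\ \forall s\}$. For a policy $p$, possibly with zero entries, and $z\in\mathcal Z$, define
$$\rho(s,a)\doteq\frac{e^{z(s,a)}}{\sum_{a'}p(a'|s)e^{z(s,a')}},\quad\pi\doteq p\rho,\quad x(s)\doteq\sum_a\big(1-\rho(s,a)\big),\quad y\doteq(I-\gamma P_\pi)^{-1}x,$$
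$$H_p(z)(s,a)\doteq1-\rho(s,a)+\pi(a|s)\big(\gamma(Py)(s,a)-y(s)\big).\tag{3}$$
For positive state weights $d$, let $\mathcal J_{p,d}$ be the Jacobian of $DH_p$ on $\mathcal Z$ at $z=0$. Let $\tilde p$ be the policy with $\tilde p(a|s)\propto p(a|s)^2$.

**Lemma 2** (Normal form).

*(i) $H_p(z)$ is smooth in $(p,z)$, takes values in $\mathcal Z$, and vanishes if and only if $z=0$.*

*(ii) If $\lambda>0$, $p=\bar\pi_\lambda$, and $\pi_\theta=p\rho$, then $v_{\pi_\theta}=v_p+\frac\lambda ny$ and $h_\lambda(\theta)=\frac\lambda nH_p(z)$.*

*(iii) Let $(Xz)(s)\doteq n\sum_ap(a|s)z(s,a)$ and $\Lambda\doteq\mathrm{diag}\big(nd(s)\sum_ap(a|s)^2\big)$. Then*
$$X\mathcal J_{p,d}=-\Lambda LX,\qquad L\doteq(I-\gamma P_{\tilde p})(I-\gamma P_p)^{-1}.$$
*Every eigenvalue of $\mathcal J_{p,d}$ either equals some $-d(s)$ or is an eigenvalue of $-\Lambda L$.*

See Section A.2 for the proof. Part (ii) explains why a decaying regularizer keeps its influence. As $\lambda\to0$ the motion slows down, but its vector field tends to $H_{\bar\pi_0}$.

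We call $s$ a *branching state* of $p$ if the support of $p(\cdot|s)$ contains two actions with different transition laws. The *width* of $p$ is the largest support size at a branching state, or $1$ if there is none. Define
$$\frac1{\gamma_k}\doteq\max_{p,\ \varphi\in[0,\pi/2]}\ \sum_{a=1}^k\sqrt{p_a^2\sin^2\varphi+\tilde p_a^2\cos^2\varphi},\tag{4}$$
where $p$ ranges over probability vectors of length $k$.

**Theorem 3** (Sharp stability threshold).

*(i) If $p$ has width at most $k$ and $\gamma<\gamma_k$, then for every positive $d$, all eigenvalues of $\mathcal J_{p,d}$ have negative real part.*

*(ii) Let $k\ge2$, $\gamma>\gamma_k$, and $\lambda\ge0$. There is an MDP, ergodic under the uniform policy with invariant distribution $d$, in which $\bar\pi_\lambda$ has width $k$ and $\mathcal J_{\bar\pi_\lambda,d}$ has an eigenvalue with positive real part and none on the imaginary axis.*

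*(iii) The sequence $\gamma_k$ is nonincreasing, with $\gamma_2<0.98$, $\gamma_k>1/\sqrt2$, and $\gamma_k\to1/\sqrt2$.*

We prove Theorem 3 in Section A.3. The intuition is that a state responds to a change in its action values in two stages. Its value first moves by their $p$-average. After the actor adapts, it has moved by their $\tilde p$-average. Neither response is expansive, but at intermediate frequencies the two are a quarter period apart, and their combined gain can approach $\sqrt2$.

## 4. Off-Policy Actor Critic with KL Regularization

We use the assumptions of Zhang et al. (2022), and we also allow a constant regularization weight.

**Assumption 4.1** (Learning rates). We have $\alpha_t=\alpha t^{-\epsilon_\alpha}\le1$, $\beta_t=\beta t^{-\epsilon_\beta}$, and $\lambda_t=\bar\lambda t^{-\epsilon_\lambda}$, where $\alpha,\beta,\bar\lambda>0$ and
$$\tfrac12<\epsilon_\alpha<\epsilon_\beta,\qquad0\le2\epsilon_\lambda<1-\epsilon_\beta<\min\{\epsilon_\beta-\epsilon_\alpha,\ \epsilon_\alpha/2\}.$$

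**Assumption 4.2** (Behavior policy). The map $\theta\mapsto\mu_\theta$ is Lipschitz continuous, $\inf_{\theta,s,a}\mu_\theta(a|s)>0$, and the uniform policy induces an ergodic chain.

Let $\bar\pi\doteq\lim_t\bar\pi_{\lambda_t}$. It equals $\bar\pi_0$ whenever $\epsilon_\lambda>0$.

### 4.1 Convergence of the Value

**Proposition 4** (Optimality of the last iterate). *Let Assumptions 4.1 and 4.2 hold. Almost surely, $\log(\pi_t/\bar\pi_{\lambda_t})$ is bounded and $\|v_*-v_{\pi_t}\|=O(\lambda_t)$.*

The proof is in Section B.2. Zhang et al. (2022) state an $O(\lambda_t)$ bound for a randomly chosen iterate, but we cannot quote it. Their lemma bounding $M_{11}$ asserts that $\langle\nabla J_\lambda,Dh_\lambda\rangle\ge\chi\|\nabla J_\lambda\|_2^2$ for some $\chi>0$, where $J_\lambda$ is the KL regularized return. Take one state, two different rewards, and $\gamma>0$. At $\bar\pi_\lambda$ the left side vanishes, whereas $\nabla J_\lambda=\frac\gamma{1-\gamma}\bar\pi_\lambda\mathrm{Adv}_{\bar\pi_\lambda}\ne0$. Proposition 4 confirms their rate, with a random constant. It does not recover their explicit probability bound.

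### 4.2 Convergence of the Policy

**Theorem 5** (Policy selection). *Let Assumptions 4.1 and 4.2 hold.*

*(i) Almost surely, if $\pi_t$ converges, then $\pi_t(a|s)/\bar\pi_{\lambda_t}(a|s)\to1$ for all $(s,a)$. In particular, the limit is $\bar\pi$.*

*(ii) Suppose that no branching state of $\bar\pi$ lies on a cycle of the graph of $P_{\bar\pi}$, or that $\gamma<1/7$. Then $\pi_t\to\bar\pi$ almost surely from every initialization.*

*(iii) Suppose that $\bar\pi$ has width $k$ and $\gamma<\gamma_k$, as is always the case when $\gamma\le1/\sqrt2$. Fix the initial critic. There is $\epsilon_0>0$ such that $\Pr(\pi_t\to\bar\pi)\to1$ as $t_0\to\infty$, uniformly over initial policies with $\|\log(\pi_{t_0}/\bar\pi_{\lambda_{t_0}})\|\le\epsilon_0$.*

Section B.3 gives the proof. With $\epsilon_\lambda>0$, part (ii) covers, for every $\gamma$, tasks in which optimal play reaches a goal without revisiting states and then stays there. Our last result shows that the threshold in part (iii) cannot be raised.

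**Theorem 6** (Almost sure non-convergence). *Let $k\ge2$ and $\gamma>\gamma_k$, and let Assumption 4.1 hold. There is an MDP in which $\bar\pi$ has width $k$ and the uniform behavior policy satisfies Assumption 4.2, such that under this behavior policy*
$$\Pr(\pi_t\text{ converges})=0$$
*for every initialization and every $t_0$. In particular, such an MDP exists for every $\gamma>1/\sqrt2$.*

Section B.4 gives the proof. When $\epsilon_\lambda>0$, the policies approach the set of optimal policies by Proposition 4, and they keep moving along it. When $\epsilon_\lambda=0$, the example has only $k$ actions and a unique optimal policy.

## 5. Related Work

Agarwal et al. (2021) analyze the same regularizer with an exact gradient. In their update, the policy gradient term is weighted by the occupancy measure and the regularizer is weighted uniformly. In Algorithm 1 the two terms share one state weighting, which removes the gradient structure and produces (2). Nota and Thomas (2020) show that another common reweighting of the policy gradient is not a gradient. Asad et al. (2025) bound the suboptimality when entropy enters the actor and the critic with different weights.

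The closest results on policy convergence are those of Li et al. (2023) and Li and Wei (2026). Hu et al. (2022) find a bias toward high entropy optimal policies in an actor critic based on mirror descent. We know of no earlier result that identifies the limit of Algorithm 1 or a threshold for its stability.

At a single state, $\bar\pi_\lambda$ is the inverse gap weighting of Abe and Long (1999) and Foster and Rakhlin (2020). Obtaining a unique fixed point from a non-expansive backup is the method of Littman and Szepesvári (1996). The analogous Boltzmann backup can have several fixed points (Asadi and Littman, 2017), so the choice between KL and entropy matters for Theorem 1.

Our proofs use several known techniques. These are the Poisson equation (Benveniste et al., 1990), limit trajectories (Benaïm, 1999), conservation of the sum of logits (Agarwal et al., 2021), and non-uniform smoothness (Mei et al., 2021). The last step of Theorem 6 follows the approach to unstable equilibria of Brandière and Duflo (1996); see also Pemantle (1990).

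## 6. Conclusion

Algorithm 1 can converge to only one policy, and that policy is stable in every MDP exactly when $\gamma\le1/\sqrt2$. For MDPs with branching cycles and $1/7\le\gamma<\gamma_k$, our convergence result is local. We do not know the largest discount factor that guarantees convergence from every initialization, and we have not optimized the constant $1/7$.

## Appendix A. Proofs of Section 3

Throughout, $\tau\doteq\lambda/n$.

### A.1 Proof of Theorem 1

For $f\in[-\infty,\infty)^n$ with a finite entry, let $M(f)$ be the unique $m>\max_af_a$ with $\sum_a(m-f_a)^{-1}=1$. The map $M$ is monotone and commutes with adding constants. Hence
$$u\mapsto\Big(M\big(\gamma(Pu)(s,\cdot)-\Delta(s,\cdot)/\tau\big)\Big)_s$$
is a $\gamma$-contraction. Its fixed point is the unique solution of (2).

If $u$ and $v$ are related by $v=v_*+\tau u-\lambda/(1-\gamma)$, then
$$\lambda+v-r-\gamma Pv=\Delta+\tau(u-\gamma Pu).\tag{5}$$
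If $h_\lambda(\theta)=0$, take $v=v_{\pi_\theta}$. Then (1) and (5) show that $u$ solves (2) and $\pi_\theta=\bar\pi_\lambda$. Conversely, take $u=u_\lambda$. The $\bar\pi_\lambda$-average of the right side of (5) is $n\tau=\lambda$, so $v=v_{\bar\pi_\lambda}$, and (1) vanishes. This proves (i).

For (ii), write the terms of (2) with $\Delta>0$ as $\tau/(\Delta+\tau(u-\gamma Pu))$. The system is then smooth near each solution, including at $\tau=0$. With $p=\bar\pi_\lambda$, its Jacobian in $u$ is $-\mathrm{diag}(\sum_ap(a|s)^2)(I-\gamma P_{\tilde p})$, which is invertible. The implicit function theorem and uniqueness finish the proof. ∎

### A.2 Proof of Lemma 2

(i) Smoothness and $H_p(0)=0$ are clear. Summing (3) over $a$ gives $x+\gamma P_\pi y-y=0$. If $H_p(z)=0$, then
$$\rho(s,a)\big[1+p(a|s)\big(y(s)-\gamma(Py)(s,a)\big)\big]=1.$$
At a positive maximum of $y$, this gives $\rho<1$ on the support of $p(\cdot|s)$, contradicting $\sum_ap\rho=1$. A negative minimum is excluded in the same way. Thus $y=0$, $\rho=1$, and $z=0$.

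(ii) By (1), $\mathrm{Adv}_p=\lambda-\tau/p$, so $\sum_a\pi\,\mathrm{Adv}_p=\tau x$. The performance difference identity gives $v_\pi-v_p=\tau y$. Substituting $\lambda-\mathrm{Adv}_\pi=\tau(1/p+y-\gamma Py)$ in (1) gives the claim.

(iii) To first order, $\rho-1=z-Xz/n$ and $x=Xz$. With $y=(I-\gamma P_p)^{-1}Xz$, we obtain
$$(\mathcal J_{p,d}z)(s,a)=d(s)\Big[-z(s,a)+\tfrac1n(Xz)(s)+p(a|s)\big(\gamma(Py)(s,a)-y(s)\big)\Big].$$
Applying $X$ cancels the first two terms and leaves $-\Lambda(I-\gamma P_{\tilde p})y$. Let $z$ be an eigenvector. If $Xz\ne0$, then $Xz$ is an eigenvector of $-\Lambda L$ with the same eigenvalue. Otherwise $\mathcal J_{p,d}z=-Dz$. ∎

### A.3 Proof of Theorem 3

For a probability vector $p$ and $b\in\mathbb C$, let $G(p,b)\doteq\sum_a|(1-b)p_a+b\tilde p_a|$. This function is convex in $b$, so its maximum over the disc $|b-\frac12|\le\frac12$ is attained on the boundary. There $b$ and $1-b$ are orthogonal, with moduli $\cos\varphi$ and $\sin\varphi$. Hence $1/\gamma_k$ is the maximum of $G$ over $p$ and the disc.

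(i) Suppose that $-\Lambda L$ has an eigenvalue $\zeta$ with $\mathrm{Re}\,\zeta\ge0$. Then $\zeta(I-\gamma P_p)y=-\Lambda(I-\gamma P_{\tilde p})y$ for some $y\ne0$. Choose $s$ maximizing $|y(s)|$. The number $b=\Lambda_s/(\zeta+\Lambda_s)$ lies in the disc, and
$$y(s)=\gamma\sum_a\big((1-b)p(a|s)+b\tilde p(a|s)\big)(Py)(s,a).$$
If $s$ is branching, this gives $1\le\gamma/\gamma_k$. Otherwise $(Py)(s,a)$ is constant on the support, and it gives $1\le\gamma$. Both are false, so Lemma 2(iii) proves the claim.

(ii) Since $\gamma>\gamma_k$ and $G(p,\frac12)=1$, continuity provides a positive $p$ and a point $b$ of the open disc with $\gamma G(p,b)=1$. Choose complex numbers $\omega_a$ of modulus one such that $\gamma\sum_a((1-b)p_a+b\tilde p_a)\omega_a=1$. Equivalently,
$$-\frac{1-\gamma\sum_a\tilde p_a\omega_a}{1-\gamma\sum_ap_a\omega_a}=\frac{1-b}b.\tag{6}$$
The right side has positive real part. The left side keeps this property when we approximate $\omega_a$ by $e^{2\pi\mathrm ij_a/N}$ with $N$ a large prime. The $j_a$ are not all equal modulo $N$, since the left side would then be $-1$.

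Consider the ring $\mathbb Z_N$ on which action $a$ moves $s$ to $s+j_a$, and use $p$ at every state. The matrix $-L$ is circulant. Its eigenvalues are the left side of (6) with $\omega_a=e^{2\pi\mathrm ilj_a/N}$, for $l\in\mathbb Z_N$. Their real parts are analytic in $p$ and equal $-1$ at the uniform vector. After a small perturbation, therefore, $p$ has distinct entries, no real part is zero, and one is positive. It remains to realize $p$ as $\bar\pi_\lambda$.

*The case $\lambda>0$.* Take this ring with $n=k$ and rewards $r(s,a)=r_0-\tau/p_a$, where $r_0$ is arbitrary. Then $\mathrm{Adv}_p=\lambda-\tau/p$, so $\bar\pi_\lambda=p$. The uniform policy is ergodic, $d$ is uniform, and $\Lambda$ is a multiple of the identity.

*The case $\lambda=0$.* Take $n$ large and add a state $\star$.

- At a ring state, action $a\le k$ pays $r_0$. It leads to $\star$ with probability $\eta_a$ and to $s+j_a$ otherwise. The other actions pay $r_0-1$ and stay.
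- At $\star$, $n-1$ actions pay $r_0$ and stay. The last action pays $r_0-1$ and leads to a uniformly random ring state.

The optimal actions are those paying $r_0$. Fix $U$ with $(1-\gamma)U>\max_a1/p_a$, and set
$$U_\star\doteq\frac{n-1}{1-\gamma},\qquad\eta_a\doteq\frac{(1-\gamma)U-1/p_a}{\gamma(U_\star-U)}.$$
Then $\eta_a$ is positive and $O(1/n)$. The function equal to $U$ on the ring and $U_\star$ at $\star$ solves (2), and $\bar\pi_0=p$ on the ring. The state $\star$ is not branching, so the width is $k$.

The uniform policy is ergodic, and $\Lambda$ is constant on the ring by symmetry. The matrix $L$ is block triangular. One diagonal block is $1$, and the other tends to the circulant above as $n\to\infty$. Thus $-\Lambda L$ has the required spectrum for large $n$.

In both cases no row of $\bar\pi_\lambda$ is uniform on $\mathcal A$, so $X$ is onto. Every eigenvalue of $-\Lambda L$ is then an eigenvalue of $\mathcal J_{\bar\pi_\lambda,d}$, and the remaining ones are negative.

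(iii) Padding $p$ with zeros shows monotonicity. The sum in (4) equals $1$ at $\varphi\in\{0,\pi/2\}$. Otherwise it is strictly less than $\sin\varphi+\cos\varphi\le\sqrt2$, because $p$ and $\tilde p$ have the same support. The maximum is attained, so $\gamma_k>1/\sqrt2$.

Now let $p_1=\delta$, with the other entries equal, and let $\varphi=\pi/4$. The sum is at least $(\tilde p_1+1-\delta)/\sqrt2$, and $\tilde p_1\to1$ as $k\to\infty$. Letting $\delta\to0$ gives the limit. Finally, $p=(0.2,0.8)$ and $\tan\varphi=0.7$ give a sum larger than $1.021$. ∎

## Appendix B. Proofs of Section 4

The positive constants $c,C$ may change from line to line, and $\epsilon>0$ is a sufficiently small exponent. The lemmas of Appendix C are used throughout.

### B.1 Reduction to a Perturbed Recursion

Since $\alpha_t\le1$, we have $\|q_t\|\le\max\{\|q_{t_0}\|,\|r\|/(1-\gamma)\}$. The actor's steps are therefore $O(\beta_t)$. They lie in $\mathcal Z$, so $\sum_a\theta_t(s,a)$ is constant in $t$.

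Let $d_t$ be the invariant distribution of $\mu_{\theta_t}$. By Assumption 4.2, it is Lipschitz in $\theta_t$ and bounded below by some $d_{\min}>0$. Put $e_t\doteq q_t-q_{\pi_t}$. Subtracting stationary means from the two updates gives
$$q_{t+1}=q_t+\alpha_t(-B_te_t+\xi_t^q),\qquad\theta_{t+1}=\theta_t+\beta_t\big(D_th_{\lambda_t}(\theta_t)+G_te_t+\xi_t^\theta\big).\tag{7}$$
Here $\xi^q,\xi^\theta$ are noises of the form treated in Lemma 7, and
$$(B_te)(s,a)=d_t(s)\mu_{\theta_t}(a|s)\Big[e(s,a)-\gamma\sum_{s',a'}P(s'|s,a)\pi_t(a'|s')e(s',a')\Big],$$
$$(G_te)(s,a)=d_t(s)\pi_t(a|s)\Big[e(s,a)-\sum_{a'}\pi_t(a'|s)e(s,a')\Big].$$
Note that $\|I-\alpha_tB_t\|\le1-c\alpha_t$.

Let $\mathcal E_T$ be the event that the bound of Lemma 7 holds for both noises and all $t\ge T$. Then $\Pr(\mathcal E_T)\to1$, uniformly in $t_0\le T$ and $\theta_{t_0}$. We have $e_{t+1}=(I-\alpha_tB_t)e_t+\alpha_t\xi^q_t+O(\beta_t)$. On $\mathcal E_T$, Lemma 8 therefore gives
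$$\|e_t\|\le C\exp\Big(-c\sum_{i=T}^{t-1}\alpha_i\Big)+C\big(t^\epsilon\sqrt{\alpha_t}+\beta_t/\alpha_t\big).\tag{8}$$
In particular, $\|e_t\|=O(\lambda_tt^{-c})$ almost surely.

Define $R_t\doteq\sum_{i\ge t}\beta_i(G_ie_i+\xi_i^\theta)$. We bound its first part by (8) and its second by Lemma 7 on dyadic blocks. On $\mathcal E_T$, for $t\ge T$,
$$\|R_t\|\le C\big(\beta_t/\alpha_t+t^{1-\epsilon_\beta-\epsilon_\alpha/2+\epsilon}+t^{1-2\epsilon_\beta+\epsilon_\alpha}+t^{1/2-\epsilon_\beta+\epsilon}\big)\le Ct^{-c}.\tag{9}$$

Let $p_t\doteq\bar\pi_{\lambda_t}$. Write $\theta_t=\bar\theta_t+z_t$, where $\pi_{\bar\theta_t}=p_t$ and $z_t\in\mathcal Z$. The sequence $\bar\theta_t$ is deterministic. By Theorem 1, $\log\bar\pi_\lambda$ is smooth up to $\lambda=0$ on optimal actions, and $\log(\bar\pi_\lambda/\lambda)$ is smooth on the others. Hence $\|\bar\theta_{t+1}-\bar\theta_t\|=O(1/t)$.

Put $\kappa_t\doteq\beta_t\lambda_t/n$ and $\hat z_t\doteq z_t+R_t$. Lemma 2(ii) gives
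$$\hat z_{t+1}=\hat z_t+\kappa_tD_tH_{p_t}(z_t)+O(1/t).\tag{10}$$
Since $\epsilon_\beta+\epsilon_\lambda<1$, the last term is $O(\kappa_tt^{-c})$.

### B.2 Proof of Proposition 4

We argue along a sample path, so constants may be random. In Steps 1–4 we assume $\epsilon_\lambda>0$. Let $\phi_t\doteq\theta_t+R_t$, so that $\phi_{t+1}=\phi_t+\beta_tD_th_{\lambda_t}(\theta_t)$.

*Step 1: $\|\phi_t\|=O(\log t)$.* Conservation of the sum of logits gives $\pi_t(a|s)\le Ce^{\phi_t(s,a)}$. By (1), $\phi_t(s,a)$ cannot decrease while it is below $\log\lambda_t-C$. Thus $\phi_t\ge-C\log t$, and conservation gives the upper bound.

*Step 2: a descent inequality.* Let $g(\theta)\doteq\pi_\theta\mathrm{Adv}_{\pi_\theta}$. The policy gradient theorem reads
$$\frac{\partial v_{\pi_\theta}(s')}{\partial\theta(s,a)}=(I-\gamma P_{\pi_\theta})^{-1}(s',s)\,g(\theta)(s,a).$$
It implies that $v_{\pi_\theta}$ has bounded Hessian and that $\|\nabla g\|\le C\|g\|$. Write $g_t\doteq g(\phi_t)$. Grönwall's inequality and $R_t\to0$ give
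$$h_{\lambda_t}(\theta_t)=g_t+o(\|g_t\|)+O(\lambda_t).$$
Let $V_t\doteq v_{\pi_{\phi_t}}$ and $\Gamma_t\doteq\sum_s(v_*-V_t)(s)$. Taylor expansion yields, for large $t$,
$$\Gamma_{t+1}\le\Gamma_t-\beta_t(c\|g_t\|^2-C\lambda_t^2),\qquad\|V_{t+1}-V_t\|\le C\beta_t(\|g_t\|^2+\lambda_t^2).\tag{11}$$

*Step 3: $\liminf\Gamma_t=0$.* Suppose not. Cut time into windows $[t_j,t_{j+1})$ on which $\sum\beta_t\lambda_t=\log^2t_j+O(1)$. Eventually $t_{j+1}\le2t_j$, and the window sums of $\beta_t\lambda_t^2$ tend to zero.

Since $\Gamma_t\ge0$, we have $\Gamma_{t_j}-\Gamma_{t_{j+1}}\le o(1)$ along a subsequence. By (11), $V_t$ varies by $o(1)$ on these windows. Every policy satisfies $\max\mathrm{Adv}_\pi\ge(1-\gamma)\|v_*-v_\pi\|$. Hence, on each such window, some fixed pair $(s,a)$ has $\mathrm{Adv}_{\pi_t}(s,a)\ge c>\lambda_t$ throughout. Its entry in (1) is at least $\lambda_t/n$, so $\phi_t(s,a)$ grows by at least $c\log^2t_j$. This contradicts Step 1.

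*Step 4: the rate.* We use the identity $v_*-v_\pi=(I-\gamma P_\pi)^{-1}\sum_a\pi\Delta$. When $\Gamma_t$ is below a small constant, every suboptimal action has advantage at most $-\Delta/2$, so $\Gamma_t\le C\|g_t\|$. Then
$$\Gamma_{t+1}\le\Gamma_t-\beta_t(c\Gamma_t^2-C\lambda_t^2).$$
Also $\lambda_t/\lambda_{t+1}=1+o(\beta_t\lambda_t)$. In this region, both $\Gamma_t$ and $\Gamma_t/\lambda_t$ therefore decrease whenever $\Gamma_t/\lambda_t$ exceeds a large constant. Otherwise $\Gamma_t/\lambda_t$ increases by $o(1)$. Together with Step 3, this gives $\Gamma_t=O(\lambda_t)$. The identity and $R_t\to0$ now give $\pi_t(a|s)=O(\lambda_t)$ for suboptimal $a$, and $\|v_*-v_{\pi_t}\|=O(\lambda_t)$.

*Step 5: $z_t$ is bounded.* The ratio $\rho_t=\pi_t/p_t$ is bounded above. This follows from Step 4 if $\epsilon_\lambda>0$ and is trivial otherwise. So $x$ and $y$ in (3) are bounded. Since $\max_az_t(s,a)\ge0$, we also have $\rho_t(s,a)\le Ce^{z_t(s,a)}$. Thus $H_{p_t}(z_t)(s,a)\ge\frac12$ whenever $z_t(s,a)\le-C$. By (10), $z_t$ is bounded below, and since $z_t\in\mathcal Z$ it is bounded. ∎

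### B.3 Proof of Theorem 5

Let $p=\bar\pi$. By Proposition 4, (10) has the form $\hat z_{t+1}=\hat z_t+\kappa_t(D_tH_p(\hat z_t)+o(1))$. Interpolate on the time scale $\sum\kappa_t$, and apply the Arzelà–Ascoli theorem and weak compactness of the weights. Every limit point of $z_t$ then lies on a bounded solution of
$$\dot z=D(t)H_p(z),\qquad t\in\mathbb R,\tag{12}$$
with measurable weights in $[d_{\min},1]$. All values of this solution are limit points. For (i) and (ii), it suffices to show that every such solution is zero.

(i) If $\pi_t$ converges, then $\pi=p\rho$ is constant along (12). Fix $s$, and let $\mathcal N$ be the set of actions outside the support of $p(\cdot|s)$. Since $\rho$ is constant in time on the support, $H_p(z)(s,\cdot)$ takes a common value $m$ there. The row sums to zero, so
$$m=-\frac{\sum_{a\in\mathcal N}(1-\rho_a)}{n-|\mathcal N|}.$$
For $a\in\mathcal N$ we have $\frac{\mathrm d}{\mathrm dt}\log\rho_a=d(s)(1-\rho_a-m)$. Hence $F\doteq\sum_{a\in\mathcal N}(\rho_a-1-\log\rho_a)$ satisfies
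$$\dot F\le-d_{\min}\sum_{a\in\mathcal N}(1-\rho_a)^2\le-cF.$$
A bounded nonnegative function on $\mathbb R$ with this property is zero. Thus $H_p(z)=0$, and Lemma 2(i) gives $z=0$.

(ii) Row $s$ of (12) has the form of Lemma 9 with $e_a=\gamma(Py)(s,a)$. At a state that is not branching, the lemma applies with $E=0$, so $z(s,\cdot)=0$ and $x(s)=0$.

At a branching state, the inputs $e_a$ on the support are linear combinations of the values of $x$ at states reachable in at least one step. If no branching state lies on a cycle, induction along the reachability order gives $z=0$.

In general, let $\bar x\doteq\sup_t\|x\|$. The lemma applies at every state with $E=2\gamma\bar x/(1-\gamma)$, and gives $\bar x\le6\gamma\bar x/(1-\gamma)$. For $\gamma<1/7$, this forces $E=0$ and hence $z=0$.

(iii) By Theorem 3(i), the equation $\mathcal J_{p,d}^\top Q+Q\mathcal J_{p,d}=-I$ has a positive definite solution $Q(d)$ on $\mathcal Z$. It is smooth on the compact set $d\in[d_{\min},1]^{\mathcal S}$.

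Let $\bar d_t$ be the invariant distribution of $\mu_{\bar\theta_t}$. Then $\|d_t-\bar d_t\|=O(\|z_t\|)$ and $\|\bar d_{t+1}-\bar d_t\|=O(1/t)$. On $\mathcal E_{t_0}$, and while $\|\hat z_t\|\le1$, (9) and (10) give
$$\hat z_{t+1}=\hat z_t+\kappa_t\big(\mathcal J_{p,\bar d_t}\hat z_t+O(\|\hat z_t\|^2+t^{-c})\big),$$
with deterministic constants. Thus $W_t\doteq\hat z_t^\top Q(\bar d_t)\hat z_t$ obeys
$$W_{t+1}\le(1-c\kappa_t)W_t+C\kappa_tt^{-c}$$
while it is below a fixed positive constant. For small $\epsilon_0$ and large $t_0$, it stays below that constant and tends to zero. Finally, $\Pr(\mathcal E_{t_0})\to1$. ∎

### B.4 Proof of Theorem 6

**Proof sketch.** We want to show that noise pushes the iterates off the stable manifold. The obstacle is that both the drift of $\bar\theta_t$ and the critic error can exceed the noise. We cancel the drift by subtracting two independent runs. We then use the critic's own recursion to turn its error into a martingale plus a negligible remainder.

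**Proof.** Use the MDP of Section A.3 for $\lambda=\lim_t\lambda_t$, with $r_0$ to be chosen. Let $\mathcal J=\mathcal J_{\bar\pi,d}$. Run two independent copies from the same initialization, marking the second by primes. Let $\Omega_0$ be the event that both policies converge. It suffices to show that $\Pr(\Omega_0)=0$.

*Step 1: the difference of the runs.* On $\Omega_0$, Theorem 5(i) gives $z_t,z_t'\to0$. Applying Lemma 10 with (9) and (10) improves this to $z_t,z'_t=O(t^{-c})$.

Put $w_t\doteq z_t-z_t'=\theta_t-\theta_t'$, $\chi_t\doteq q_t-q_t'$, and $K_t\doteq G_tB_t^{-1}$. The matrix $K_t$ is bounded and Lipschitz in $\theta_t$. By (7),
$$G_te_t-G_t'e_t'=K_t\Big[\xi_t^q-\xi_t^{q\prime}-\frac{\chi_{t+1}-\chi_t}{\alpha_t}\Big]+(K_t-K_t')B_t'e_t'.$$
Apply the decomposition of Lemma 7, in the joint filtration, to $\xi_t^\theta+K_t\xi_t^q$ and to $\xi_t^{\theta\prime}+K_t\xi_t^{q\prime}$. Call the resulting martingale differences $m_t$ and $m_t'$. Then
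$$w_{t+1}=(I+\kappa_t\mathcal J)w_t+\beta_t(m_t-m_t')+\Xi_t.\tag{13}$$
The remainder $\Xi_t$ has three parts:

- the Poisson remainders of Lemma 7;
- the term $-(\beta_t/\alpha_t)K_t(\chi_{t+1}-\chi_t)$;
- the nonlinear part of $H_{p_t}$, the change from $p_t$ to $\bar\pi$, and $\beta_t(K_t-K_t')B_t'e_t'$, which together are $O(\kappa_tt^{-c}\|w_t\|)$ on $\Omega_0$.

*Step 2: the remainder is negligible.* The noise scale is $\sigma_t\doteq\beta_t/\sqrt{\kappa_t}\asymp t^{-\nu_*}$, where $\nu_*\doteq(\epsilon_\beta-\epsilon_\lambda)/2$. Work on $\Omega_0$, and suppose that $w_t=O(t^{-\nu})$. This holds for $\nu=0$.

Lemma 2(ii) gives $q_{\pi_t}-q_{\pi_t'}=O(\lambda_t\|w_t\|)$. Since also $e_t'=O(\lambda_t)$,
$$\chi_{t+1}=(I-\alpha_tB_t)\chi_t+\alpha_t(\xi_t^q-\xi_t^{q\prime})+O(\alpha_t\lambda_tt^{-\nu}).$$
Lemma 8 yields $\chi_t=O(t^\epsilon\sqrt{\alpha_t}+\lambda_tt^{-\nu})$.

We now sum $\Xi$ over windows of length $O(1/\kappa_t)$, using the notation $[\cdot]_t$ of Lemma 10. On such a window, the size and total variation of $(\beta_i/\alpha_i)K_i$ are $O(\beta_t/(\alpha_t\lambda_t))$. Summation by parts bounds the three parts by
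$$[\Xi]_t=O\Big(\beta_t+\frac{\alpha_t}{\lambda_t}\Big)+O\Big(\frac{t^\epsilon\beta_t}{\lambda_t\sqrt{\alpha_t}}+\frac{\beta_t}{\alpha_t}t^{-\nu}\Big)+O(t^{-\nu-c})=O(t^{-\nu_*-c}+t^{-\nu-c}).\tag{14}$$
The last equality uses $2\epsilon_\alpha>\epsilon_\beta+\epsilon_\lambda$ and $\epsilon_\beta-\epsilon_\alpha>\epsilon_\lambda$. Its constant $c$ does not depend on $\nu$ or on small $\epsilon$.

By Azuma's inequality, $[\beta(m-m')]_t=O(t^{\epsilon-\nu_*})$ almost surely. Lemma 10 therefore replaces $\nu$ by $\min\{\nu+c,\nu_*-\epsilon\}$. After finitely many repetitions, (14) gives $[\Xi]_t=O(\sigma_tt^{-c/2})$.

*Step 3: the noise excites an unstable direction.* Let $\psi$ be a left eigenvector of $-\Lambda L$ whose eigenvalue $\zeta$ has positive real part. Put $\ell(z)\doteq\psi^\top Xz$, so that $\ell\mathcal J=\zeta\ell$. Some ring state $s_0$ has $\psi(s_0)\ne0$, since a left eigenvector supported on $\star$ has a negative eigenvalue. Let $a_0$ maximize $p_a$.

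For each transition $(s,a,s')$, $m_t$ is a continuous function of $(\pi_t,q_t,\lambda_t)$. Evaluate it at $(\bar\pi,q_{\bar\pi},\lambda)$. Its only term involving $r_0$ is
$$\frac{nr_0}{1-\gamma}\,\bar\pi(a|s)\big(\mathbf 1_a-\bar\pi(\cdot|s)\big),$$
located in row $s$. Indeed, this term has mean zero given $s$, so it does not enter the Poisson solution, and the TD errors do not involve $r_0$.

At $(s_0,a_0)$, its image under $\ell$ is a nonzero multiple of $r_0$, because $p_{a_0}>\sum_ap_a^2$. Choose $r_0$ large. Then $|\ell(m_t)|\ge1$ whenever $(S_t,A_t)=(s_0,a_0)$ and $(\pi_t,q_t,\lambda_t)$ lies in a fixed neighborhood of that point.

Let $\tilde m_t\doteq\ell(m_t-m_t')$ inside this neighborhood, and let $\tilde m_t$ be an independent random sign outside it. These are bounded martingale differences. Conditional independence of the two runs gives
$$\mathbb E[|\tilde m_t|^2\mid\mathcal F_t]\ge\mathbf 1\{S_t=s_0\}/n.$$

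*Step 4: anti-concentration.* Define
$$\Pi_{t,i}\doteq\prod_{j=t}^i(1+\kappa_j\zeta)^{-1},\qquad M_t\doteq\sum_{i\ge t}\Pi_{t,i}\beta_i\tilde m_i.$$
On $\Omega_0$, solving (13) backward from infinity gives, for large $t$,
$$\ell(w_t)+M_t=-\sum_{i\ge t}\Pi_{t,i}\ell(\Xi_i)=o(\sigma_t).\tag{15}$$
The last estimate follows from Step 2, by summation by parts on consecutive windows, across which $|\Pi_{t,i}|$ decays geometrically.

We have $\sum_i|\Pi_{t,i}|^2\beta_i^2\asymp\sigma_t^2$. Ergodicity of the state chain and Step 3 give $\mathbb E[|M_t|^2\mid\mathcal F_t]\ge c\sigma_t^2$. Burkholder's inequality gives $\mathbb E[|M_t|^4\mid\mathcal F_t]\le C\sigma_t^4$.

Since $\ell(w_t)$ is $\mathcal F_t$-measurable, the Paley–Zygmund inequality provides $c_0>0$ such that the events $E_t\doteq\{|\ell(w_t)+M_t|\le c_0\sigma_t\}$ satisfy $\Pr(E_t\mid\mathcal F_t)\le1-c_0$ for large $t$. By Lévy's zero-one law, $\bigcap_{t\ge T}E_t$ has probability zero for every $T$. By (15), $\Omega_0$ is almost surely contained in the union of these events. ∎

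## Appendix C. Technical Lemmas

**Lemma 7** (Markovian noise). *Let $\mathcal F_t$ be the history before $A_t$ is drawn. Let $f_t(s,a,s')$ be $\mathcal F_t$-measurable, with $\|f_t\|\le C$ and $\|f_{t+1}-f_t\|\le C\alpha_t$. Let $\bar f_t$ be its stationary mean under $\mu_{\theta_t}$, and let $\xi_t\doteq f_t(S_t,A_t,S_{t+1})-\bar f_t$.*

*There are bounded martingale differences $m_t$ such that, for $\eta_t=\alpha_t$ or $\beta_t$ and $1\le N\le t$,*
$$\Big\|\sum_{i=t}^{t+N-1}\eta_i(\xi_i-m_i)\Big\|\le C\eta_t(1+N\alpha_t).$$
*With probability tending to one as $T\to\infty$, for all $t\ge T$ and $1\le N\le t$,*
$$\Big\|\sum_{i=t}^{t+N-1}\eta_i\xi_i\Big\|\le C\eta_t(t^\epsilon\sqrt N+N\alpha_t).$$

**Proof.** Let $F_t(s)$ be the mean of $f_t$ given the state $s$. Put $u_t\doteq(I-P_{\mu_{\theta_t}}+\mathbf 1d_t^\top)^{-1}F_t$, so that $(I-P_{\mu_{\theta_t}})u_t=F_t-\bar f_t$. The inverse is smooth on the compact convex set of policies whose entries are at least $\inf\mu_\theta$. Hence $u_t$ is bounded and has increments $O(\alpha_t)$.

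Take $m_t\doteq\xi_t+u_t(S_{t+1})-u_t(S_t)$, which has conditional mean zero. Summation by parts gives the first bound. By Azuma's inequality, the second fails for a given $(t,N)$ with probability at most $Ce^{-ct^{2\epsilon}}$. These probabilities are summable. ∎

**Lemma 8** (Tracking). *Let $\chi_t$ be bounded and satisfy*
$$\chi_{t+1}=(I-\alpha_tB_t)\chi_t+\alpha_t\xi_t+O(\alpha_tt^{-\nu}),$$
*where $\nu\ge0$, $B_t$ is bounded, and $\|I-\alpha_tB_t\|\le1-c\alpha_t$. If the last bound of Lemma 7 holds from a large time $T$ on, then*
$$\|\chi_t\|\le C\exp\Big(-c\sum_{i=T}^{t-1}\alpha_i\Big)+C(t^\epsilon\sqrt{\alpha_t}+t^{-\nu}).$$

**Proof.** On a block of length $\lceil1/\alpha_t\rceil$ starting at $t$, the sums $W_i\doteq\sum_{j=t}^{i-1}\alpha_j\xi_j$ are $O(t^\epsilon\sqrt{\alpha_t})$. The sequence $\chi_i-W_i$ obeys the same recursion, with $-B_iW_i$ in place of $\xi_i$. Within the block, therefore,
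$$\|\chi_i\|\le\exp\Big(-c\sum_{j=t}^{i-1}\alpha_j\Big)\|\chi_t\|+C(t^\epsilon\sqrt{\alpha_t}+t^{-\nu}).$$
Each block contracts by a fixed factor, and the ratio of consecutive starting times tends to one. Iterating over blocks proves the claim. ∎

**Lemma 9** (Gain of one state). *Fix a probability vector $p$, and define $\rho,\pi,x$ from a zero-sum vector $z$ as in (3). Let $z$ be a bounded solution on $\mathbb R$ of*
$$\dot z_a=d(t)\big[1-\rho_a+\pi_a(e_a-y)\big],\qquad y\doteq x+\pi^\top e,$$
*where $d(t)\in[d_{\min},1]$ and $e(t)$ are measurable. If $|e_a-e_{a'}|\le E$ on the support of $p$ at all times, then $|x|\le3E$. If $E=0$, then $z=0$.*

**Proof.** Change time so that $d=1$. Common shifts of $e$, and its entries outside the support, do not affect the equation. We may thus assume $e_a\in[0,E]$. With $Z\doteq\sum_ap_ae^{z_a}$,
$$\frac{\mathrm d}{\mathrm dt}e^{-z_a}=-e^{-z_a}+\frac{1+p_a(y-e_a)}Z.$$
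Let $I(t)\doteq\int_{-\infty}^te^{t'-t}Z(t')^{-1}\mathrm dt'$, and let a bar denote the average over the past with these weights. Put $\vartheta\doteq1/(ZI)$ and $f_a\doteq\bar y-\bar e_a$. Integrating the last equation gives
$$\rho_a=\frac\vartheta{1+p_af_a},\qquad\sum_a\frac{p_a}{1+p_af_a}=\frac1\vartheta,\qquad x=n(1-\vartheta)+\pi^\top f.\tag{16}$$

Every such average satisfies $\dot{\bar e}=\vartheta(e-\bar e)$. Differentiating the second identity in (16), and using the third, gives
$$\dot\vartheta=\sum_a\pi_a^2\dot f_a=\vartheta\|\pi\|_2^2\big[n(1-\vartheta)+(\pi-\tilde\pi)^\top(e-\bar e)\big].$$
The prefactor is bounded away from zero, the last inner product is at most $2E$ in modulus, and $\vartheta$ is bounded on $\mathbb R$. Hence $n|\vartheta-1|\le2E$.

Let $m$ solve $\sum_ap_a/(1+p_am)=1/\vartheta$ with positive denominators. By monotonicity, $m$ lies between the extreme values of $f_a$ on the support, so $|\pi^\top f-m|\le E$. Moreover, $m=0$ at $\vartheta=1$, and $\mathrm d\vartheta/\mathrm dm\in[1/n,1]$, because this derivative is the squared Euclidean norm of a probability vector. Thus $m$ lies between $\vartheta-1$ and $n(\vartheta-1)$, and
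$$|x|\le|n(1-\vartheta)+m|+E\le3E.$$
If $E=0$, then $\vartheta=1$ and $f=0$ on the support. Hence $\rho=1$ and $z=0$. ∎

**Lemma 10** (Hyperbolic recursions). *Let $\mathcal J$ have no eigenvalue on the imaginary axis. Let $w_t$ be bounded and satisfy*
$$w_{t+1}=(I+\kappa_t\mathcal J)w_t+o(\kappa_t\|w_t\|)+\Xi_t.$$
*Define $[\Xi]_t\doteq\max_{N\le2/\kappa_t}\|\sum_{i=t}^{t+N-1}\Xi_i\|$. If $[\Xi]_t=O(t^{-\nu})$ with $\nu\ge0$, then $w_t=O(t^{-\nu})$.*

**Proof.** Cut time into blocks $[t_j,t_{j+1})$ on which $\sum\kappa_t=1+o(1)$. Then $t_{j+1}/t_j\to1$. By the discrete Grönwall inequality, $\|w_t\|\le C(\|w_{t_j}\|+t_j^{-\nu})$ on a block, and $V_j\doteq t_j^\nu w_{t_j}$ satisfies
$$V_{j+1}=e^{\mathcal J}V_j+o(\|V_j\|)+O(1).$$
Split $V_j=V_j^s+V_j^u$, using norms in which $e^{\mathcal J}$ strictly contracts the first part and strictly expands the second.

Suppose that $\|V_j^u\|\ge\max\{\|V_j^s\|,K\}$ for a large $j$ and a large constant $K$. This inequality then persists, and $V_j^u$ grows geometrically. That is impossible, since $w_t$ is bounded and $t_{j+1}/t_j\to1$. So eventually $\|V_j^u\|\le\max\{\|V_j^s\|,K\}$, and contraction of the stable part bounds $V_j$. ∎
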